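# A SHORT PROOF OF WEAK CONVERGENCE FOR TWO ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chebbi and Xu showed that a Mann-type average of the resolvents of two m-accretive operators with a common zero converges weakly to such a zero, in a uniformly convex Banach space having Opial's property or a Fréchet differentiable norm. We give a short proof of their theorem from the definitions. It works whenever the weights and the resolvent indexes are bounded away from zero, and it needs no distinction between bounded and divergent indexes. Uniform convexity is used only in its defining midpoint form.

2020 *Mathematics Subject Classification.* 47H06, 47H09, 47J25.

*Key words and phrases.* Accretive operator, common zero, resolvent, weak convergence, uniform convexity.

## 1. Introduction

Let $E$ be a real Banach space, and for $x\in E$ write $J(x)$ for the set of $j\in E^*$ with $\langle x,j\rangle=\|x\|^2=\|j\|^2$. An operator $A\subset E\times E$ is *accretive* if, whenever $v\in Au$ and $v'\in Au'$, some $j\in J(u-u')$ satisfies $\langle v-v',j\rangle\ge0$. It is *m-accretive* if, moreover, $I+rA$ is onto for every $r>0$. Its resolvent of index $r$ is $J_r^A=(I+rA)^{-1}$.

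Iterating resolvents to find a zero of $A$ is the proximal point method; see Rockafellar [12]. Kamimura and Takahashi [8] studied its Mann-type version in Banach spaces, and related schemes are treated in [1, 10]. For two m-accretive operators $A$ and $B$ with a common zero, Wang, Chebbi and Xu [14] proposed the iteration

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big[\beta_nJ^A_{r_n}x_n+(1-\beta_n)J^B_{s_n}x_n\big],\qquad n\ge0. \tag{1.1}$$

Their main result [14, Theorem 3.3] gives weak convergence to a common zero when $E$ is uniformly convex and has Opial's property or a Fréchet differentiable norm. It assumes that $\alpha_n,\beta_n$ stay in a compact subinterval of $(0,1)$, and that the positive indexes $r_n,s_n$ either stay in a compact subinterval of $(0,\infty)$ or both tend to infinity.

The proof in [14] quotes three substantial results: Xu's inequality [15], Browder's demiclosedness principle [2], and Reich's result on products of nonexpansive mappings [11]. It also identifies the fixed points of a convex combination, extracts convergent subsequences of the four parameters, and argues separately in the two cases for the indexes. Part of this can be shortened by appealing to the strong nonexpansiveness of resolvents [4], but that route still rests on the results of Browder and Reich.

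Our purpose is to give a short proof that quotes none of these results. We use one device throughout: to show that a vector $h$ is small, find $c$ such that neither $c+h$ nor $c-h$ is much longer than $c$. There are three simplifications.

- Moving a fixed amount of weight between two terms of (1.1) shows in one line that $x_n-J^A_{r_n}x_n\to0$. The operators can then be treated one at a time. Xu's inequality, the fixed points of convex combinations, the parameter subsequences and the two cases for the indexes all disappear.
- The failure of a nonexpansive mapping to be affine on a segment is itself such a vector $h$, by two triangle inequalities. This gives what we need of Bruck's lemma [3, Lemma 1.1] without the weighted convexity inequality and convexified modulus used in its proof (compare [5, Section 2]).
- In the Fréchet case, one chain of inequalities rules out two distinct weak cluster points. We do not need to prove that $\lim_n\langle x_n,J(p-q)\rangle$ exists for common zeros $p,q$.

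The general plan, which is to locate the weak cluster points and then show that there is only one, is Opial's [9]. Our two lemmas are known statements, due to Bruck and Browder, and we prove both in full. Taking midpoints of approximate fixed points goes back to Göhde [6] and Browder [2], and we pair terms as in Kakutani's proof of the Banach–Saks property [7]. Following a point of the segment $[p,x_n]$ under the later iterations is the idea behind Reich's result [11]; see also Tan and Xu [13].

Section 2 collects the definitions. Section 3 contains the proof, followed by an extension that covers the other convergence results of [14].

## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. A mapping is *nonexpansive* if it is $1$-Lipschitz. An inequality containing $\pm$ is meant for both signs.

The space $E$ is *uniformly convex* if for each $\varepsilon>0$ there is $\delta(\varepsilon)\in(0,\frac12]$ such that, for all $c,h\in E$ and $R>0$,

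$$\|c\pm h\|\le R,\quad \|h\|\ge\varepsilon R\quad\Longrightarrow\quad \|c\|\le(1-\delta(\varepsilon))R. \tag{2.1}$$

This is the usual definition, written for the points $(c\pm h)/R$ of the unit ball. For a bounded sequence $\{R_n\}$ it yields

$$\|c_n\pm h_n\|\le R_n,\quad R_n-\|c_n\|\to0\quad\Longrightarrow\quad h_n\to0. \tag{2.2}$$

Indeed, if $R_n\le M$ and $\|h_n\|\ge\varepsilon$, then $R_n\ge\varepsilon$, and so $R_n-\|c_n\|\ge\varepsilon\,\delta(\varepsilon/M)$.

The space has *Opial's property* if $x_n\rightharpoonup p$ and $q\ne p$ imply $\liminf_n\|x_n-p\|<\liminf_n\|x_n-q\|$. Its norm is *Fréchet differentiable* if for each $e\ne0$ there is $f\in E^*$ with

$$\|e+y\|=\|e\|+\langle y,f\rangle+o(\|y\|)\qquad(y\to0). \tag{2.3}$$

Taking $y=te$ shows that $\langle e,f\rangle=\|e\|$.

Let $A$ be m-accretive and $r>0$. With $u,u',v,v',j$ as in the definition of accretivity,

$$\|u-u'\|^2\le\langle (u+rv)-(u'+rv'),j\rangle\le\|(u+rv)-(u'+rv')\|\,\|u-u'\|.$$

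Hence $J_r^A:E\to E$ is single-valued and nonexpansive. By definition,

$$J_r^Ax=u\iff (x-u)/r\in Au, \tag{2.4}$$

so the fixed points of $J_r^A$ are the zeros of $A$.

Beyond this we use only three textbook facts: weakly convergent sequences are bounded, the norm is weakly lower semicontinuous, and bounded sequences in a uniformly convex Banach space have weakly convergent subsequences.

## 3. The iteration and its weak convergence

**Lemma 3.1.** *Let $E$ be uniformly convex, let $S_n:E\to E$ be nonexpansive, and let $\{u_n\},\{v_n\}$ be bounded sequences with $\|v_n-u_n\|-\|S_nv_n-S_nu_n\|\to0$. Then, for each $t\in[0,1]$,*

$$h_n:=S_n\big((1-t)u_n+tv_n\big)-(1-t)S_nu_n-tS_nv_n\to0.$$

*Proof.* Omit the index $n$, and put $w=(1-t)u+tv$, $c=Sv-Su$ and $R=\|v-u\|$. Then

$$\begin{aligned}\|c+h\|&=\|(Sw-Su)+(1-t)c\|\le tR+(1-t)R=R,\\ \|c-h\|&=\|(Sv-Sw)+tc\|\le(1-t)R+tR=R.\end{aligned}$$

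Now apply (2.2). □

**Lemma 3.2.** *Let $E$ be uniformly convex and $T:E\to E$ nonexpansive. If $u_n\rightharpoonup z$ and $u_n-Tu_n\to0$, then $Tz=z$.*

*Proof.* Put $\theta=1-\delta(\frac14)\in[\frac12,1)$, and take $R>0$ with $\|u_n-z\|\le R$ for all $n$. For each $n$ there is $m=m(n)\ge n$ such that the midpoint $w_n=(u_n+u_m)/2$ satisfies

$$\|w_n-z\|\le\theta R.$$

Indeed, if $\|u_n-z\|\le R/2$, take $m=n$. Otherwise weak lower semicontinuity gives $m>n$ with $\|u_n-u_m\|>R/2$, and (2.1) applies to $c=w_n-z$ and $h=(u_n-u_m)/2$.

Clearly $w_n\rightharpoonup z$. Since $T$ moves $u_n$ and $u_{m(n)}$ by amounts tending to zero, Lemma 3.1 with $S_n=T$ and $t=\frac12$ gives $w_n-Tw_n\to0$. So we may replace $\{u_n\}$ by $\{w_n\}$ and $R$ by $\theta R$. After $k$ such replacements, the inequality

$$\|z-Tz\|\le2\|z-u_n\|+\|u_n-Tu_n\|$$

gives $\|z-Tz\|\le2\theta^kR$. Let $k\to\infty$. □

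The next theorem contains [14, Theorem 3.3], because each of the two conditions imposed there on the indexes implies (ii).

**Theorem 3.3.** *Let $E$ be a uniformly convex Banach space with Opial's property or a Fréchet differentiable norm. Let $A,B$ be m-accretive operators in $E$ with $K:=A^{-1}(0)\cap B^{-1}(0)\ne\emptyset$. Assume that*

(i) *$\{\alpha_n\}$ and $\{\beta_n\}$ lie in a compact subinterval of $(0,1)$;*

(ii) *$\inf_nr_n>0$ and $\inf_ns_n>0$.*

*Then, for every $x_0\in E$, the sequence (1.1) converges weakly to a point of $K$.*

*Proof.* We have $x_{n+1}=T_nx_n$, where $T_n$ is a convex combination of $I$, $J^A_{r_n}$ and $J^B_{s_n}$ whose three weights are at least some fixed $\tau>0$. Each $T_n$ is nonexpansive and fixes every $p\in K$, so $\|x_n-p\|$ decreases to a limit $d(p)$. In particular $\{x_n\}$ is bounded, and it suffices to show that its weak subsequential limits lie in $K$ and coincide.

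*The limits lie in $K$.* Fix $p\in K$ and put $u_n=J^A_{r_n}x_n$. The two points $x_{n+1}\pm\tau(x_n-u_n)$ are still convex combinations of $x_n$, $u_n$ and $J^B_{s_n}x_n$. Therefore

$$\|x_{n+1}-p\pm\tau(x_n-u_n)\|\le\|x_n-p\|, \tag{3.1}$$

and (2.2) gives $x_n-u_n\to0$. Put $z_n=u_n+(x_n-u_n)/r_n$. Then $J_1^Az_n=u_n$ by (2.4), so (ii) gives

$$z_n-J_1^Az_n\to0\qquad\text{and}\qquad z_n-x_n\to0.$$

By Lemma 3.2, every weak subsequential limit of $\{x_n\}$ is fixed by $J_1^A$, and hence is a zero of $A$. The same argument applies to $B$.

*The limits coincide.* Suppose that $x_{n_k}\rightharpoonup q$ and $x_{m_k}\rightharpoonup p$ with $p\ne q$. Then $p,q\in K$, and we may assume $n_k<m_k$. Opial's property would give $d(q)<d(p)<d(q)$, which is impossible.

Suppose instead that the norm is Fréchet differentiable. The nonexpansive mapping $S_k=T_{m_k-1}\cdots T_{n_k}$ fixes $p$ and $q$ and sends $x_{n_k}$ to $x_{m_k}$. Both $\|x_{n_k}-p\|$ and $\|x_{m_k}-p\|$ tend to $d(p)$. Hence, for each $t\in(0,1)$, Lemma 3.1 gives

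$$S_k\big(p+t(x_{n_k}-p)\big)-\big(p+t(x_{m_k}-p)\big)\to0,$$

and so $S_k\big(p+t(x_{n_k}-p)\big)\rightharpoonup p$. Consequently, as $t\downarrow0$,

$$\begin{aligned}\|p-q\|&\le\liminf_k\big\|S_k\big(p+t(x_{n_k}-p)\big)-S_kq\big\|\\ &\le\liminf_k\|p-q+t(x_{n_k}-p)\|\\ &=(1-t)\|p-q\|+o(t).\end{aligned}$$

The last line is (2.3) at $e=p-q$: the remainder is uniform in $k$ because $\{x_n\}$ is bounded, and $\langle x_{n_k}-p,f\rangle\to\langle q-p,f\rangle=-\|p-q\|$. Thus $t\|p-q\|\le o(t)$, contradicting $p\ne q$. □

**Remark 3.4.** The lower bound on $\alpha_n$ served only to derive $x_n-u_n\to0$ from (3.1), and likewise for $B$. It can be dropped by the following argument, whose idea comes from Bruck and Reich [4]. Put $c_n=\frac12(x_n+u_n)-p$. By (2.4), $u_n=J^A_{r_n/2}\big(\frac12(x_n+u_n)\big)$, so

$$\|u_n-p\|\le\|c_n\|\le\|x_n-p\|.$$

As long as $u_n$ has weight at least $\tau$ in $x_{n+1}$, it follows that

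$$\|x_{n+1}-p\|\le(1-\tau)\|x_n-p\|+\tau\|c_n\|.$$

Hence $\|c_n\|\to d(p)$. Now (2.2), with $h_n=\frac12(x_n-u_n)$ and $R_n=\|x_n-p\|$, gives $x_n-u_n\to0$.

**Theorem 3.5.** *Let $E$ be as in Theorem 3.3, and let $A_1,\dots,A_N$ be m-accretive operators in $E$ with a common zero. Let $x_0\in E$ and*

$$x_{n+1}=\lambda_{0,n}x_n+\sum_{i=1}^N\lambda_{i,n}J^{A_i}_{r_{i,n}}x_n,$$

*where the weights $\lambda_{0,n},\dots,\lambda_{N,n}$ are nonnegative with sum $1$. If $\inf_n\lambda_{i,n}>0$ and $\inf_nr_{i,n}>0$ for $1\le i\le N$, then $\{x_n\}$ converges weakly to a common zero of $A_1,\dots,A_N$.*

*Proof.* Again $x_{n+1}=T_nx_n$, where $T_n$ is nonexpansive and fixes every common zero. The first part of the proof of Theorem 3.3 applies to each $A_i$, with Remark 3.4 in place of (3.1). The second part is unchanged. □

The case $N=2$ includes Theorem 3.5 and Corollary 3.6 of [14], and the case $N=1$ includes Corollary 3.7 of [14].
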